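# On the best slack variable bounds for weakly regularized and norm-constrained Support Vector Machines

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how well the slack variables of a Support Vector Machine (SVM), without bias term and with $K(\mathbf x,\mathbf x)\le1$, bound its misclassification error at a fixed confidence level. Let $m$ be the sample size, $S$ the sum of the slack variables, $\lambda$ the regularization parameter and $k\ge1$ a bound on the squared norm of the solution. Along the whole regularization path the error is $O((S+G)/m)$, where $G=k\ln(2+\min(m,S/\lambda)/k)$. By contrast, leave-one-out bounds are linear in $S/\lambda$, and uniform margin bounds always pay $\ln(m/k)$.

When the machine and $k$ are fixed in advance, the error exceeds the average truncated slack by $O((\sqrt{kS}+G)/m)$. We prove a matching lower bound for the SVM solution itself, when $\lambda$ is below an absolute constant and the bounds on squared norm and slack lie between a large constant and a small multiple of $m$. For the machine constrained by $\|f\|_K\le A$, with $A^2$ in the same range, one mislabelled point can force an error of order $(A^2/m)\ln(m/A^2)$. These results determine the best remainder in the bound of Evgeniou and Pontil for the soft margin loss.

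## 1 Introduction

Margin bounds are usually proved for all functions in a ball, and then applied to the one function that the machine returns. In this way Evgeniou and Pontil [3] bounded the misclassification error by functions of the slack variables. They stressed that their results concern machines whose norm bound is fixed beforehand, and not those whose regularization parameter is. We determine how far their bound can be improved for the soft margin loss, and show that the two kinds of machine behave differently.

The two machines are

$$\min\ \sum_{i=1}^m V(y_if(\mathbf x_i))\quad\text{subject to}\quad\|f\|_K^2\le A^2,\tag{1}$$

$$\min\ \sum_{i=1}^m V(y_if(\mathbf x_i))+\lambda\|f\|_K^2.\tag{2}$$

Our notation is as follows.

- The examples $(\mathbf x_i,y_i)$, with $y_i=\pm1$, are drawn independently from a distribution $P$.
- $f$ belongs to a separable Reproducing Kernel Hilbert Space with $K(\mathbf x,\mathbf x)\le1$. If instead $K(\mathbf x,\mathbf x)\le R^2$, replace $\|f\|^2,A^2,\lambda$ by $R^2\|f\|^2,R^2A^2,\lambda/R^2$.
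- We identify an example with the vector $z=yK(\mathbf x,\cdot)$ of the unit ball. Its *margin* is $t=\langle f,z\rangle=yf(\mathbf x)$. The *slack variables* are $\xi_i=(1-t_i)_+$.
- Unless stated otherwise, $V(t)=(1-t)_+^\sigma$ with $\sigma\ge1$. The *soft margin loss* of SVM is the case $\sigma=1$.
- $S=\sum_iV(t_i)$ is the total loss, and $T=\sum_i\min(1,\xi_i)$ is the total truncated slack.
- $R^{msc}(f)=P(\langle f,z\rangle\le0)$ and $R^{sm}(f)=E(1-\langle f,z\rangle)_+$.
- $c$ denotes positive absolute constants, and $c_\sigma$ constants depending only on $\sigma$. Their values may change from line to line.

The *path* is the set of pairs $(f,\lambda)$ with $\lambda\ge0$ and $f$ a solution of (2). Every solution of (1) is on the path, with a Lagrange multiplier $\lambda$ that depends on the data.

Inequality (14) of [3] says that, with high probability, a solution of (1) satisfies

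$$R^{msc}(f)\le S/m+\epsilon,\tag{3}$$

where $\epsilon$ is controlled through the $V_\gamma$ dimension. Our bounds use instead

$$G(s,k,\lambda)=k\ln\Big(2+\frac{\min(m,s/\lambda)}{k}\Big),$$

with $s/\lambda=\infty$ whenever $\lambda=0$. This function is nondecreasing in $s$ and $k$.

Write $D(\varphi)=mE\varphi(z)-\sum_i\varphi(z_i)$. We will use the following standard combination of Talagrand's inequality [2] with symmetrization and contraction [9].

**Theorem 1.1** *Let $\rho(z,\cdot)$ vanish at $0$ and be Lipschitz with constant $L(z)\le1$, where $mEL(z)^2\le b$. For $d>0$ and $\ell\ge1$, with probability at least $1-e^{-\ell}$,*

$$\sup_{\|u\|\le d}\big|D\big(\rho(z,\langle u,z\rangle)\big)\big|\le c\,d\,(\sqrt{b\ell}+\ell).$$

## 2 Main results

We first prove two upper bounds, and then construct examples that attain them. The set $U$ in the first theorem is needed for the proof of the second.

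**Theorem 2.1** *Let $\sigma\ge1$ and fix a measurable subset $U$ of the unit ball. With probability at least $1-\delta$, every pair $(f,\lambda)$ on the path satisfies*

$$mP(z\in U,\ \langle f,z\rangle\le0)\le c_\sigma\Big(n_U+\ln(2+S)+G(S,k_f,\lambda)+\ln\frac1\delta\Big),$$

*where $k_f=\max(1,\|f\|^2)$ and $n_U=\#\{i:z_i\in U,\ t_i<1/2\}$.*

Taking $U$ to be the whole ball and using $n_U\le2^\sigma S$, we get

$$mR^{msc}(f)\le c_\sigma\big(S+G(S,k_f,\lambda)+\ln(1/\delta)\big).\tag{4}$$

**Proof**

We count the sets of points that are all misclassified once they are deleted from the training set. This method, with the variance splitting and the concave potential used below, is that of Hanneke and Kontorovich [5] for separable data. We extend it to allow margin violations and a varying $\lambda$.

**Lemma 2.2** *Let $z_1,\dots,z_n$ lie in the unit ball, $I\subseteq\{1,\dots,n\}$, $p\ge1$ and $1\le k\le n$. Let $\mathcal F$ be a nonempty family of $p$-element subsets of $I$. Suppose that each $B\in\mathcal F$ has a function $f_B$ with $\|f_B\|^2\le k$, whose margins satisfy $t_i\le0$ on $B$, and for which $M(B)=\{i\in I:t_i<1/2\}$ has at most $2p$ elements. Then*

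$$\ln|\mathcal F|\le c\,(p+k\ln(en/k)).\tag{5}$$

*Suppose also that each $f_B$ solves (2) on the points outside $B$, with a parameter $\lambda_B>0$ and total loss $S_B\le e^p$. If $\Lambda\ge k$ and $\|f_B\|^2+\sigma S_B/(2\lambda_B)\le\Lambda$ for all $B$, then*

$$\ln|\mathcal F|\le c_\sigma(p+k\ln(e\Lambda/k)).\tag{6}$$

*Proof of the lemma.* Let $B$ be uniform on a nonempty subfamily $\mathcal E$. Call an index *open* if it belongs to some but not all members of $\mathcal E$. Put

$$v=E\|f_B-Ef_B\|^2\le k,\qquad\nu=\sum_{i\text{ open}}\Pr(t_i<1/2)\le2p.$$

For open $i$, put $q_i=\Pr(t_i\le0)>0$ and $J_i=E[1-t_i\mid t_i\le0]\ge1$.

Suppose that we split $\mathcal E$ into two parts of proportions $q$ and $1-q$. Then $\ln|\mathcal E|$ is the weighted average of the logarithms of their sizes, plus the binary entropy $H(q)\le q\ln(e/q)$. The average of $\nu$ over the parts does not exceed $\nu$. The average of $v$ is $v-\gamma$, where $\gamma$ is $q(1-q)$ times the squared distance between the two means of $f_B$. We use two kinds of split.

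(a) If some open $i$ has $\Pr(t_i<1/2)\ge1/2$, split according to whether $i\in B$. This index is open in neither part, so the average of $2\nu$ drops by at least $1>H(q)$.

(b) If there is no such index, take an open $i$ and split according to whether $t_i\le0$. Now $q_i<1/2$ and $E[t_i\mid t_i>0]\ge1/4$. The two means of $t_i$ therefore differ by at least $J_i-3/4\ge J_i/4$. Since $\|z_i\|\le1$,

$$\gamma\ge q_iJ_i^2/32.\tag{7}$$

To obtain (5), we prove by induction on $|\mathcal E|$ that

$$\ln|\mathcal E|\le2\nu+(k+32v)\ln(en/k).$$

All members contain the same number $p'$ of open indices. If $p'\le k$, then $|\mathcal E|\le\binom n{p'}\le(en/k)^k$. Otherwise use split (a) if possible. If it is not possible, use (b) with an open index having $q_i\ge p'/n\ge k/n$. By (7), $H(q_i)\le32\gamma\ln(en/k)$, which completes the induction.

We turn to (6). Put $C_B=1/(2\lambda_B)$. The optimality conditions give $f_B=\sum_i\alpha_iz_i$, with $\alpha_i=0$ on $B$ and $-\alpha_i/C_B\in\partial V(t_i)$ elsewhere. Thus $\alpha_i\ge0$, and $\alpha_i>0$ only if $t_i\le1$. Outside $B$ we also have $\alpha_i(1-t_i)=\sigma C_BV(t_i)$, so

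$$\sum_i\alpha_i=\|f_B\|^2+\sigma C_BS_B\le\Lambda.\tag{8}$$

Let $\eta=1/128$ and divide $\mathcal F$ into classes. The first class contains those $B$ for which all slack variables outside $B$ are at most $\eta/\Lambda$. By (8), every other $B$ has $C_B\le\Lambda(\Lambda/\eta)^\sigma$. Group these by placing $C_B$ in intervals of length $\eta e^{-p}$. There are at most $2+e^p(\Lambda/\eta)^{\sigma+1}$ classes. Since $\ln\Lambda\le k\ln(e\Lambda/k)$, it suffices to prove (6) for one class.

Let $\mathcal E$ be contained in one class. For $B,B'\in\mathcal E$,

$$\|f_B-f_{B'}\|^2=\sum_i(\alpha_i-\alpha_i')(t_i-t_i').$$

The indices outside $B\cup B'$ contribute at most $2\eta$. In the first class this follows from $\alpha_i(t_i-t_i')\le\alpha_i\eta/\Lambda$ and the symmetric inequality. In the other classes, convexity gives $\alpha_i(t_i-t_i')\le C_B(V(t_i')-V(t_i))$ and the symmetric inequality, so the contribution is at most $|C_B-C_{B'}|e^p\le\eta$.

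An index in $B'\setminus B$ is open and contributes at most $\alpha_i(1-t_i')\mathbf 1[t_i'\le0]$. The case $B\setminus B'$ is symmetric, and $B\cap B'$ contributes nothing. Averaging over independent $B,B'$ and using (8), we find

$$v\le\eta+\Lambda\max_{i\text{ open}}q_iJ_i.\tag{9}$$

The function $\psi(v)=64v\ln(e^2\Lambda/v)$ is increasing and concave on $[0,\Lambda]$. We prove by induction that

$$\ln|\mathcal E|\le(2p+1)\ln2+2\nu+\psi(v).$$

Suppose first that $v\le2\eta$. At least half of the members then have $\|f_B-Ef_B\|^2\le1/32$, and their functions are at mutual distance less than $1/2$. If $B_0$ is one of these members, all of them are subsets of $M(B_0)$. Hence $|\mathcal E|\le2^{2p+1}$.

If $v>2\eta$, use split (a) if possible. Otherwise use (b) with an index having $q_iJ_i\ge v/(2\Lambda)$, which exists by (9). Then, by (7) and concavity,

$$H(q_i)\le q_i\ln\frac{2e\Lambda J_i}{v}\le2q_iJ_i\ln\frac{e\Lambda}v\le\gamma\,\psi'(v)\le\psi(v)-\psi(v-\gamma).$$

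For either split, Jensen's inequality completes the induction. Since $\nu\le2p$ and $v\le k$, (6) follows. $\square$

We return to the theorem. Let $k\le m$ be a power of two and let $\Lambda\in\{k,2k,4k,\dots\}\cup\{\infty\}$. Put $\kappa=k\ln(e\Lambda/k)$ for finite $\Lambda$, and $\kappa=k\ln(2em/k)$ otherwise. Let $p$ be an integer with $\kappa\le p\le m$. A pair on the path has *type* $(k,\Lambda,p)$ if $\|f\|^2\le k$, $n_U\le p$ and, when $\Lambda$ is finite,

$$\lambda>0,\qquad S\le e^p,\qquad\|f\|^2+\sigma S/(2\lambda)\le\Lambda.$$

Let $\pi$ be the probability that some pair of this type has $P(z\in U,\langle f,z\rangle\le0)>\epsilon$. Draw $p$ further points, and let $I$ index those of the $n=m+p$ points that lie in $U$. Let $\mathcal F$ consist of all $B$ that admit an $f_B$ as in the lemma, the additional hypotheses being required when $\Lambda$ is finite. The last $p$ indices form a member of $\mathcal F$ with probability at least $\pi\epsilon^p$. By exchangeability and the lemma,

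$$\pi\epsilon^p\le E|\mathcal F|\Big/\binom np\le(c_\sigma p/m)^p.$$

Choosing $\epsilon=e^2c_\sigma p/m$ gives $\pi\le e^{-2p}$. There are at most $4p^2$ types with a given $p$. Summing over all types with $p\ge\ln(4/\delta)$, the failure probability is at most $\delta$.

Finally, take any pair on the path. If $k_f>m/2$ the claim is trivial. Otherwise round $k_f$ up to a power of two $k$. Take the least admissible finite $\Lambda$ if $S/\lambda\le m$, and $\Lambda=\infty$ if not. Then $\kappa\le c_\sigma G(S,k_f,\lambda)$. Let

$$p=\lceil\max(\kappa,\ n_U,\ \ln(2+S),\ \ln(4/\delta))\rceil.$$

Either $p>m$ and the claim is trivial, or the pair has type $(k,\Lambda,p)$ and the claim follows. $\square$

For the soft margin loss, the leading constant can be reduced to one.

**Theorem 2.3** *Let $\sigma=1$ and $\ell=\ln(e/\delta)$. Fix $k\ge1$, and fix either machine (1) with a given $A>0$ or machine (2) with a given $\lambda$. With probability at least $1-\delta$, every solution with $\|f\|^2\le k$ satisfies*

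$$mR^{msc}(f)\le T+c\big(\sqrt{k\ell S}+k\ell+G(S,k,\lambda)\big).\tag{10}$$

*For machine (1), $\lambda$ is any Lagrange multiplier of the solution.*

**Proof**

We divide the space according to the dual solution of the population problem. Theorem 2.1 will handle one part and Theorem 1.1 the other.

Put $(\lambda_0,r^2)=(0,\min(A^2,k))$ for machine (1), and $(\lambda_0,r^2)=(\lambda,k)$ for machine (2). Then $f$ minimizes the total loss plus $\lambda_0\|f\|^2$ over the ball of radius $r$. Let $\bar f$ minimize $mR^{sm}(\cdot)+\lambda_0\|\cdot\|^2$ over the same ball, and write $\bar t=\langle\bar f,z\rangle$.

The optimality conditions provide a function $\beta(z)\in[0,1]$ and a number $\mu\ge\lambda_0$ with

$$mE[\beta z]=2\mu\bar f.$$

Here $\beta=1$ where $\bar t<1$, $\beta=0$ where $\bar t>1$, and $\mu=\lambda_0$ unless $\|\bar f\|=r$. Put $\bar s=mR^{sm}(\bar f)$, $\bar S=\sum_iV(\bar t_i)$ and $b=mE\beta$. Since $V(\bar t)=\beta(1-\bar t)$,

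$$b=\bar s+2\mu\|\bar f\|^2\le\bar s+2\mu k.$$

Let $U=\{\beta\le1/2\}$, so that $mP(U^c)\le2b$. Let $g_u(z)=\mathbf 1[z\notin U]\min(1,V(\langle u,z\rangle))$. Set $Z=c_1(\sqrt{b\ell}+\ell)$ with a large absolute constant $c_1$, and $d=\min(2\sqrt k,Z/\mu)$. With probability at least $1-\delta$, the conclusion of Theorem 2.1 holds for $U$, together with the following inequalities.

- By Theorem 1.1, the vector $\zeta=\sum_i\beta(z_i)z_i-2\mu\bar f$ has $\|\zeta\|\le Z$.
- By Theorem 1.1, $D(g_u-g_{\bar f})\le dZ$ whenever $\|u-\bar f\|\le d$.
- By Bernstein's inequality, $\#\{i:z_i\notin U\}\le c(b+\ell)$ and $\bar s\le2\bar S+c\sqrt k\,\ell$.
- By Bernstein's inequality for $g_{\bar f}$ and $g_{\bar f}^2$, we have $D(g_{\bar f})\le c\big(\ell\sum_ig_{\bar f}(z_i)^2\big)^{1/2}+c\ell$.

Put $\Delta=f-\bar f$ and $\omega_i=V(t_i)-\beta(z_i)(1-t_i)$. Then $\omega_i\ge(1-\beta(z_i))\xi_i\ge0$, and

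$$S-\bar S=\sum_i\omega_i-\langle\zeta+2\mu\bar f,\Delta\rangle.\tag{11}$$

Optimality of $f$ gives $S-\bar S\le\lambda_0(\|\bar f\|^2-\|f\|^2)\le\mu(\|\bar f\|^2-\|f\|^2)$. With (11) this yields

$$\sum_i\omega_i+\mu\|\Delta\|^2\le\langle\zeta,\Delta\rangle\le Z\|\Delta\|.$$

Hence $\|\Delta\|\le d$ and $\sum_i\omega_i\le dZ$. We claim that

$$dZ\le c(\sqrt{k\ell S}+k\ell).\tag{12}$$

If $b\le\ell$, this follows from $d\le2\sqrt k$. Suppose $b>\ell$, so that $Z\le c\sqrt{b\ell}$. If $\bar s\le\mu k$, then $b\le3\mu k$ and $dZ\le Z^2/\mu\le ck\ell$.

If instead $\bar s>\mu k$, then $Z\le c\sqrt{\bar s\ell}$. By (11), $\bar S\le S+4\sqrt kZ$, so $\bar s\le2S+c\sqrt{k\ell\bar s}+ck\ell$. It follows that $\bar s\le4S+ck\ell$, and $dZ\le2\sqrt kZ$ gives (12).

Every point counted by $n_U$ has $\omega_i\ge1/4$, so $n_U\le4dZ$. Theorem 2.1 now gives

$$mP(z\in U,\ t\le0)\le c\big(dZ+\sqrt S+G(S,k,\lambda)+\ell\big).$$

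Outside $U$ we have $g_{\bar f}\le g_f+d$, so $\sum_ig_{\bar f}(z_i)^2\le2S+cd^2(b+\ell)$. Therefore

$$mP(z\notin U,\ t\le0)\le mEg_f\le T+D(g_{\bar f})+D(g_f-g_{\bar f})\le T+c(\sqrt{\ell S}+dZ+\ell).$$

Adding the two bounds and using (12) proves (10). $\square$

We now show that the SVM solution attains (10). Below, $k_0$ is a sufficiently large absolute constant. The kernel is the linear one on a Euclidean unit ball. The dimension and the distribution may depend on all the parameters, including $m$.

**Theorem 2.4** *Let $\sigma=1$, $k_0\le k\le m/k_0$, $k_0\le s\le m$ and $0<\lambda\le1/k_0$. There is a distribution for which, with probability at least $1/4$, the solution of (2) has $\|f\|^2\le k$, $S\le s$ and*

$$mR^{msc}(f)\ge T+c\big(\sqrt{ks}+G(s,k,\lambda)\big).$$

**Proof**

Let $e_*,e_0,e_1,\dots$ be orthonormal. In each example the probability left unassigned, which is at least $1/2$, is placed on $e_*$. We assume that $e_*$ occurs in the sample, which fails with probability at most $2^{-m}$.

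Put $C=1/(2\lambda)\ge13$. Recall that $f=\sum_i\alpha_iz_i$ is the solution if $0\le\alpha_i\le C$, with $\alpha_i=C$ when $t_i<1$ and $\alpha_i=0$ when $t_i>1$.

We also use an occupancy estimate. Suppose that $N$ points each have probability $u/m$, where $1\le u\le\ln m$, and let $N_0$ count those missing from the sample. Its mean is $N(1-u/m)^m$, and its variance is at most its mean. When $m$ and $Ne^{-u}$ are large, Chebyshev's inequality gives, with probability at least $0.99$,

$$Ne^{-u}/2\le N_0\le2Ne^{-u}.\tag{13}$$

Fix a large absolute constant $Q_0$, and then take $k_0\ge Q_0$ large. Assume first that $s\le k$, and put $Q=\min(m,s/\lambda)/k$. It is enough to obtain $mR^{msc}-T\ge ck\ln(2+Q)$.

*Example 1: $Q\ge Q_0$.* Let $N=\lceil k\sqrt Q\rceil$ and $u=\ln(200N/k)$. Then $u\ge\frac12\ln Q$ and $Nu\le kQ/4\le m/4$. Define

$$w_j=\frac{e_0+e_j}{\sqrt2}\quad(1\le j\le N),\qquad w_{\rm out}=-\frac aN\sum_jw_j.\tag{14}$$

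Thus $w_{\rm out}$ is a multiple of the centroid of the $w_j$, carrying the wrong label. Give each $w_j$ probability $u/m$, and give $w_{\rm out}$ probability $s/(4m)$. Take $a=48\lambda N/s\le96/\sqrt Q\le1$.

With probability at least $0.9$ we have $k/400\le N_0\le k/100$, and the number $n_0$ of copies of $w_{\rm out}$ lies in $[s/8,s/2]$. Put

$$\phi=\frac{aCn_0}N\in[3,12],\qquad x=\frac{2+N_0\phi}{N-N_0+1}\in(0,1].$$

Let $f=e_*+\sum_jx_jw_j$, where $x_j=x$ if $w_j$ is in the sample and $x_j=-\phi$ otherwise. Then $X=\sum_jx_j=2-x$, and $\langle f,w_j\rangle=(X+x_j)/2$. The observed $w_j$ have margin $1$, and the missing ones have margin at most $-1/2$. The average of all $N$ margins lies in $(0,1]$, so $w_{\rm out}$ has margin in $[-1,0)$.

Give coefficient $C$ to each copy of $w_{\rm out}$, total coefficient $x+\phi\le C$ to the copies of each observed $w_j$, and total coefficient $1$ to the copies of $e_*$. These coefficients represent $f$, so $f$ is the solution. Moreover,

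$$\|f\|^2=1+(N-N_0)x+N_0\phi(\phi+x-2)/2\le3+78N_0\le k.$$

We have $S\le2n_0\le s$ and $T=n_0\le k$, while $mR^{msc}\ge N_0u\ge k\ln(Q)/800$. This suffices when $Q_0$ is large.

*Example 2: $Q<Q_0$.* Give probability $1/m$ to each of $e_1,\dots,e_N$, where $N=\lfloor k/2\rfloor$. The solution is the sum of the distinct observed vectors. It has $S=T=0$ and $\|f\|^2\le k$. By (13), $mR^{msc}=N_0\ge ck$.

Now let $s>k$. Then

$$G(s,k,\lambda)\le G(k,k,\lambda)+k\ln(s/k)\le G(k,k,\lambda)+2\sqrt{ks}.$$

The preceding examples, with $k$ in place of $s$, give a gap of order $G(k,k,\lambda)\ge k\ln2$. It remains to obtain a gap $c\sqrt{ks}$ when $s\ge Q_0k$.

*Example 3.* Let $N=\lfloor k/2\rfloor$ and $u=s/(8N)$. Give probability $u/m$ to each of $\pm e_1,\dots,\pm e_N$. Let $n_j$ and $Y_j$ be the sum and the difference of the counts of $e_j$ and $-e_j$. Problem (2) separates by coordinates, and its solution is $e_*+\sum_j\operatorname{sign}(Y_j)e_j$, with $\operatorname{sign}(0)=0$. Thus $\|f\|^2\le k$ and $S\le\sum_jn_j$, which is at most $s$ with probability at least $0.99$. Direct counting gives

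$$mR^{msc}-T=\frac12\sum_j|Y_j|+\sum_j\Big(u-\frac{n_j}2\Big)+\sum_{j:Y_j=0}\Big(u-\frac{n_j}2\Big).$$

Since $EY_j^2=2u$ and $EY_j^4\le14u^2$, Hölder's inequality shows that the first term has mean at least $N\sqrt u/3\ge\sqrt{ks}/15$. By the Efron–Stein inequality, each of the first two terms has variance at most $s$. The second has mean zero.

The Berry–Esseen theorem gives $\Pr(Y_j=0)\le c/\sqrt u$. By Cauchy–Schwarz, the third term therefore has expected absolute value at most $cNu^{1/4}$. Both $k$ and $u\ge Q_0/4$ are large, so the inequalities of Chebyshev and Markov give $mR^{msc}-T\ge\sqrt{ks}/30$ with probability at least $0.9$. $\square$

In machine (1) the data determine the multiplier, and a single point can make it arbitrarily small. The resulting lower bound holds for a wide class of losses, convex or not. The class includes $(1-t)_+^\sigma$ for every $\sigma>0$.

**Theorem 2.5** *Let $k=A^2$ satisfy $k_0\le k\le m/k_0$. For each statement below there is a distribution under which, with probability at least $1/4$, it holds for every solution of (1).*

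*(a) If $V(t)=h((1-t)_+)$, with $h$ continuous, strictly increasing and $h(0)=0$, then $S\le2h(1)$ and $mR^{msc}(f)\ge ck\ln(m/k)$.*

*(b) If $\sigma=1$, then $S\le2$ and $R^{sm}(f)\ge c\sqrt{k/m}$.*

*(c) If $\sigma=1$ and $4k\le s\le m$, then $S\le s$ and $mR^{msc}(f)\ge S+c\sqrt{ks}$.*

**Proof**

For (a) and (b), use the points (14). Give probability $u/m$ to each $w_j$, probability $1/m$ to $w_{\rm out}$, and the rest to $e_*$. We choose $N$, $u$ and $a$ below. With probability at least $1/e-0.02>1/4$, the outlier occurs exactly once, $e_*$ occurs, and (13) holds.

Let $\tau(f)=\frac1N\sum_j\langle f,w_j\rangle$. Let $W$ be the set of $f$ with $\|f\|^2\le k$ and with margin at least $1$ on all training points other than the outlier. If $w_j$ is missing, moving along $-e_j$ decreases $\tau$ and leaves these margins unchanged. Every minimizer of $\tau$ on $W$ therefore has squared norm $k$. By strict convexity of the ball, the minimizer $f^\circ$ is unique. By symmetry, it gives the same margin $t^\circ$ to all missing points.

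Put $d=\sqrt{(k-3)/(2N_0)}$. The function

$$e_*+\sqrt2\,e_0-\sqrt2\,d\sum_{j\text{ missing}}e_j$$

belongs to $W$ and has $\tau=1-N_0d/N$. Since $f^\circ$ has margin at least $1$ on the observed $w_j$, it follows that $t^\circ\le1-d$.

Let $f_a$ be any solution of (1), where $a<1/\sqrt k$, and let $L(f_a)$ be its total loss on the points other than the outlier. Comparison with $f^\circ$ gives

$$L(f_a)+h(1+a\tau(f_a))\le h(1+a\tau(f^\circ)).$$

Hence $\tau(f_a)\le\tau(f^\circ)$, and $L(f_a)\to0$ as $a\to0$. Every limit point of the $f_a$ thus lies in $W$ and equals $f^\circ$. There are only finitely many sample patterns, and their probabilities do not depend on $a$. So one sufficiently small $a>0$ ensures, on our event, that every solution has $S\le2h(1)$ and margin at most $1-d/2$ on all missing points.

For (a), take $N$ and $u$ as in Example 1 with $Q=m/k$. Then $N_0\le k/100$ and $d\ge5$. All missing points are misclassified, so $mR^{msc}\ge N_0u\ge k\ln(m/k)/800$.

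For (b), take $N=\lfloor m/4\rfloor$ and $u=1$. Then $N_0\ge cm$ and $d\ge\sqrt{k/m}$, so $R^{sm}\ge N_0d/(2m)\ge c\sqrt{k/m}$.

For (c), spread probability $s/(2m)$ uniformly over $e_1,\dots,e_{m^3}$, and put the rest on $e_*$. With probability at least $0.9$, the sampled $e_j$ are distinct, their number $n$ satisfies $|n-s/2|\le10\sqrt s$, and $e_*$ occurs at least $\sqrt m$ times.

Put $\theta=\sqrt{(k-1)/n}<1$. The function $e_*+\theta\sum_{j\text{ observed}}e_j$ has squared norm $k$ and solves (2) with $C=\theta$. It is therefore the unique solution of (1). It has $S=n-\sqrt{n(k-1)}$ and $mR^{msc}\ge s/2-1$, which proves (c). $\square$

Example 2 and part (c) count test points of margin zero as errors. This is inessential. Replacing $e_j$ by $(1-\eta)e_j-\eta e_*$ for a small $\eta>0$ makes those margins negative and changes the solution arbitrarily little.

Since $T\le S$ for $\sigma=1$, Theorem 2.3 and parts (a) and (c) of Theorem 2.5 determine the best form of (3).

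**Corollary 2.6** *Let $\sigma=1$, $k_0\le A^2\le m/k_0$ and $k_0\le s\le m$, and fix $\delta<1/4$. Consider the smallest $\epsilon$ such that, for every kernel with $K(\mathbf x,\mathbf x)\le1$ and every distribution, with probability at least $1-\delta$, all solutions of (1) with $S\le s$ satisfy (3). Up to factors depending only on $\delta$,*

$$\epsilon\asymp\frac{A\sqrt s+A^2\ln(m/A^2)}m.$$

## 3 Discussion

Two lines of work give the closest earlier bounds. The first treats all functions of a given norm at once, as [3] does. In our notation its sharpest result is the following.

**Theorem 3.1 (Larsen and Schalburg [8])** *Let $\ell=\ln(e/\delta)$. With probability at least $1-\delta$, every $f$ with $1\le k=\|f\|^2\le m$, having $n$ training points of margin at most $1$, satisfies*

$$mR^{msc}(f)\le n+c\Big(\sqrt{n\,(k\ln(em/n)+\ell)}+k\ln(em/k)+\ell\Big).$$

This matches a lower bound of Grønlund, Kamma and Larsen [4], which asserts that some bad function exists in the ball. Obtaining a logarithm from points missing from the sample is an established device [1, 4]. What Theorems 2.4 and 2.5 add is a mechanism, the mislabelled centroid, that makes the machine select the bad function.

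On the other side, Theorem 2.1 shows that an SVM solution pays only $\ln(2+S/(\lambda k))$ when this is smaller than $\ln(m/k)$. Theorem 2.3 also has no logarithm under the square root. It has $S$ there in place of $n$, so this second gain applies when the two are comparable and $\delta$ is fixed.

The second line of work uses leave-one-out estimates [6, 7, 12]. Deleting a training point from (2) lowers its margin by at most its coefficient $\alpha_i$. With the identity in (8), this gives for $\sigma=1$ and a fixed $\lambda>0$

$$ER^{msc}\le ER^{sm}\le\frac{E\big[S+\|f\|^2+S/(2\lambda)\big]}{m+1},\tag{15}$$

where the right side refers to $m+1$ examples. For the misclassification error, (4) replaces the linear dependence on $S/\lambda$ by a logarithmic one. It also holds with high probability, and for $\lambda$ chosen from the data. For example, let $S$ and $k$ be of constant order and $\lambda=1/\ln m$. Theorem 3.1 and (15) both give order $(\ln m)/m$. The correct worst-case order is $(\ln\ln m)/m$.

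Hanneke and Kontorovich [5] recently proved a high probability bound without the logarithm for the hard margin SVM on separable data. That setting corresponds to $S=0$ and $\lambda>0$ in (4), and our counting argument is built on theirs. Theorem 2.4 shows that their rate does not survive a bounded total slack when $\lambda$ is small. The localization around a population minimizer in Theorem 2.3 is in the spirit of [10].

Our results also give statistical content to the distinction drawn in [3] between fixing $A$ and fixing $\lambda$. Consider the distributions for which some $f_0$ with $\|f_0\|\le A$ has $R^{sm}(f_0)\le A^2/m$. By (15), machine (2) with $\lambda=1$ has expected misclassification and soft margin errors at most $3A^2/m$.

The distributions in Theorem 2.5(a) and (b) belong to this class, as $f_0=e_*+\sqrt2e_0$ shows. On them machine (1) has errors of order at least $(A^2/m)\ln(m/A^2)$ and $A/\sqrt m$, respectively. This comparison concerns the prescribed radius $A$, not a radius tuned to the distribution. A different suboptimality of constrained minimization, for the squared loss, appears in [11].

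Some questions remain open. We have proved sharpness for machine (2) only for $\sigma=1$ and small $\lambda$, and we do not claim that the dependence on $\delta$ in (10) is optimal. It would also be interesting to know whether (4) holds with an unpenalized bias term.
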